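# A counterexample and a short corrected convergence proof for a modified projection method

Claude

*Autonomous unpublished manuscript*

**Keywords:** variational inequalities; projection methods; co-coercive mappings; global convergence; counterexample

**Abstract.** Yan, Han and Sun (2009) state that their projection method converges for every solvable co-coercive variational inequality and all relaxation factors $\theta,\gamma\in(0,2)$. This theorem cannot be proved at full strength, because it is false. For $\theta=\gamma=1.8$, the method can alternate between two vertices of a triangle when the mapping is the identity. The published proof needs two step sizes to be nonnegative, but one of them is negative whenever the method's safeguard is inactive. We give a short proof of convergence for all $\theta,\gamma\in(0,2)$ when the step sizes are nonnegative and optimally scaled. For the unmodified method, with any fixed safeguard threshold, we show that the theorem holds for all problems and all choices of the other parameters if and only if $\theta\le1$.

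## 1. Introduction

Given a nonempty closed convex set $\Omega\subseteq R^n$ and a mapping $F$, the problem $\mathrm{VI}(F,\Omega)$ asks for $u^*\in\Omega$ with

$$F(u^*)^T(u-u^*)\ge0,\quad\forall u\in\Omega. \tag{1}$$

Many methods for (1) are built from the projection $P_\Omega$ and the residual

$$e(u,\beta)=u-P_\Omega[u-\beta F(u)],\quad\beta>0.$$

The methods of He [4] and of Solodov and Tseng [5] find a half-space that contains the solutions but not the current point, and move towards it. Han and Lo [3] developed a descent method for co-coercive $F$. For such mappings, short analyses of relaxed forward–backward steps, with $\beta$ up to four times the co-coercivity modulus, are given by Giselsson [6] and by Aragón-Artacho and Torregrosa-Belén [7].

Li, Liao and Yuan [2] compute a predictor $\bar u$ from $e(u,\beta)$ and then move along $-(u-\bar u)$. Yan, Han and Sun [1] use instead the combination

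$$\eta\, e(u,\beta)+\tau(u-\bar u),$$

where $(\eta,\tau)$ maximizes a quadratic function over $R^2$. A safeguard sets $\eta=0$ when a denominator is small. Their main result [1, Theorem 4.2] asserts convergence whenever $F$ is co-coercive and (1) is solvable.

**That assertion is false, so we do not prove it as stated.** Under the same assumptions on $F$ and (1), and with any fixed threshold in the safeguard, we prove the following.

- Convergence holds for all $\theta,\gamma\in(0,2)$ if $(\eta,\tau)$ is nonnegative and optimally scaled. The decrease per step is bounded below by four times the amount claimed in [1, Theorem 4.1] (Theorems 4.1 and 4.2).
- The unmodified method converges if $\theta\le1$. If the threshold is positive, it also converges for every $\theta\in(0,2)$ from points close enough to a solution (Corollary 4.1).
- For each $\theta\in(1,2)$ and $\gamma\in(0,2)$, the unmodified method cycles for some problem and some permitted choice of the other parameters (Theorem 5.1).

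The convergence argument uses Lemma 4.1 and two lines of inequalities in place of the eight lemmas in Section 4 of [1]. It needs neither the explicit maximizer nor the maximum value of the quadratic. Its ingredients are not new. Lemma 2.1 collects known facts recorded in [1], and Lemma 4.1 rearranges estimates from [1,2]. The half-space argument is standard [4–6]. We reprove everything we use apart from elementary properties of projections. We know of no earlier account of the sign error or of the counterexamples.

Section 2 contains the preliminary facts, and Section 3 states the algorithm. Convergence is proved in Section 4, and the counterexamples are in Section 5. Section 6 concludes.

## 2. Preliminaries

We assume throughout that the solution set $\Omega^*$ is nonempty and that $F$ is co-coercive with modulus $c>0$:

$$(u-v)^T(F(u)-F(v))\ge c\|F(u)-F(v)\|^2,\quad\forall u,v\in\Omega.$$

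In particular, $F$ is continuous on $\Omega$. The projection is nonexpansive, and $P_\Omega(v)$ is the unique point of $\Omega$ satisfying

$$(v-P_\Omega(v))^T(w-P_\Omega(v))\le0,\quad\forall w\in\Omega. \tag{2}$$

Hence $u\in\Omega^*$ if and only if $e(u,\beta)=0$.

**Lemma 2.1.** *Let $u\in\Omega$, $u^*\in\Omega^*$ and $0<\beta'\le\beta$. Then*

$$(u-u^*)^Te(u,\beta)\ge\Big(1-\frac{\beta}{4c}\Big)\|e(u,\beta)\|^2, \tag{3}$$

$$\|e(u,\beta)\|\ge\|e(u,\beta')\|. \tag{4}$$

**Proof.** Write $e=e(u,\beta)$, $x=u-u^*$ and $f=F(u)-F(u^*)$. By (2) and (1),

$$(e-\beta F(u))^T(x-e)\ge0,\qquad \beta F(u^*)^T(x-e)\ge0.$$

Adding these and using co-coercivity gives

$$x^Te\ge\|e\|^2+\beta\big(c\|f\|^2-f^Te\big)\ge\Big(1-\frac{\beta}{4c}\Big)\|e\|^2.$$

For (4), let $e'=e(u,\beta')$. By (2), $(e-\beta F(u))^T(e-e')\le0$ and $(e'-\beta'F(u))^T(e'-e)\le0$. Adding these with weights $\beta'$ and $\beta$, and applying the Cauchy–Schwarz inequality, we obtain

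$$0\ge(\beta'e-\beta e')^T(e-e')\ge(\beta'\|e\|-\beta\|e'\|)(\|e\|-\|e'\|).$$

If $\|e\|<\|e'\|$, both factors on the right are negative, which is impossible. □

## 3. The algorithm

At iteration $k$ we write $u=u^k$, $\beta=\beta_k$ and

$$e=e(u,\beta),\qquad\alpha=1-\frac{\beta}{4c},\qquad t=\theta\alpha,\qquad\bar u=P_\Omega[u-te],$$

$$d=u-\bar u,\qquad p=d-te=(u-te)-\bar u,$$

$$a=\alpha\|e\|^2,\qquad b=ta+d^Tp,\qquad D=\|e\|^2\|d\|^2-(e^Td)^2.$$

In the notation of [1, (30)], $2b=\Upsilon(\theta\alpha_k^*)+\|u^k-\bar u^k\|^2$. The method of [1] therefore takes the following form.

**Algorithm 3.1.**

**S0.** Fix $\theta,\gamma\in(0,2)$, $[\beta_l,\beta_u]\subset(0,4c)$ and $\delta\ge0$. Take $u^0\in\Omega$, $\beta_0\in[\beta_l,\beta_u]$ and $k=0$.

**S1.** Stop if $e=0$.

**S2.** Compute $\bar u$.

**S3.** Put $u^{k+1}=P_\Omega[u-\gamma g]$, where $g=\eta e+\tau d$ and

$$\eta=\begin{cases}\dfrac{a\|d\|^2-b\,e^Td}{D},&D>\delta,\\[2mm]0,&D\le\delta,\end{cases}\qquad\tau=\frac{b-\eta\,e^Td}{\|d\|^2}. \tag{5}$$

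**S4.** With $\omega_k=\beta_k\|F(u^{k+1})-F(u^k)\|/\|u^{k+1}-u^k\|$, put

$$\beta_{k+1}=\begin{cases}\min\{\beta_u,2.5\beta_k\},&\omega_k<0.4,\\ \max\{\beta_l,\tfrac23\beta_k\},&\omega_k>1.4,\\ \beta_k,&\text{otherwise.}\end{cases}$$

Increase $k$ by one and return to S1.

**Remark 3.1.** The case $D\le\delta$ is the safeguard of [1, Remark 3.1], which sets $\eta=0$ when $D$ is "too small". No threshold is specified there, so we allow any fixed $\delta\ge0$. We call such a step *safeguarded*. It is the step of [2], as recalled in [1, (11)–(13)].

**Remark 3.2.** Substitution in (5) shows that

$$g^Td=b\ \text{ in every step},\qquad g^Te=a\ \text{ if }D>\delta. \tag{6}$$

Thus, when $D>\delta$, the pair $(\eta,\tau)$ is the unconstrained maximizer of

$$\Phi(\eta,\tau)=2\eta a+2\tau b-\|\eta e+\tau d\|^2.$$

## 4. Convergence analysis

A run that stops has found a solution, so we assume $e\ne0$ at every iteration. The only property of S4 used in this section is $\beta_k\in[\beta_l,\beta_u]$. Put

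$$\kappa=\alpha\sqrt{\theta(2-\theta)}\in(0,\alpha].$$

**Lemma 4.1.** *For every $u^*\in\Omega^*$,*

$$(u-u^*)^Te\ge a\ge\kappa\|e\|^2,\qquad(u-u^*)^Td\ge b\ge\kappa\|e\|\|d\|. \tag{7}$$

*Moreover $b>0$, and hence $d\neq0$.*

**Proof.** The first pair of inequalities follows from (3) and $\kappa\le\alpha$. By (3) and (2),

$$(u-u^*)^Td-b=t\big[(u-u^*)^Te-a\big]+(\bar u-u^*)^Tp\ge0.$$

Since $d-p=te$, we have $2d^Tp=\|d\|^2+\|p\|^2-t^2\|e\|^2$. Therefore

$$2b=\|d\|^2+\|p\|^2+\kappa^2\|e\|^2,$$

which is positive and at least $2\kappa\|e\|\|d\|$. □

The next lemma locates the error in [1]. It is not needed for Theorems 4.1 and 4.2.

**Lemma 4.2.** *We have $b\le\alpha\,e^Td$. If $D>\delta$, then (5) gives $\tau<0$.*

**Proof.** Both $u$ and $u-e$ lie in $\Omega$, so (2) gives $p^Td\le0$ and $p^T(d-e)\le0$. Hence

$$b-\alpha\,e^Td=(1-\alpha)\,p^Td+\alpha\,p^T(d-e)\le0.$$

Equality forces $p^Td=p^Te=0$. Then $\|p\|^2=p^T(d-te)=0$, so $d=te$ and $D=0$. When $D>\delta$, the inequality is therefore strict, and (5) yields

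$$\tau=\frac{\|e\|^2(b-\alpha\,e^Td)}{D}<0.\qquad\square$$

The proof of [1, Lemma 4.5] multiplies $(u-u^*)^Td\ge b$ by $\tau$, which is valid only for $\tau\ge0$. That lemma is then applied in [1, Lemma 4.8] to the pair (5), scaled by $\gamma$. By Lemma 4.2, this is invalid at every step that is not safeguarded. We therefore make the sign condition explicit.

**Definition 4.1.** A step $u^{k+1}=P_\Omega[u-\gamma g]$ with $g=\eta e+\tau d$ is *admissible* if

$$\eta,\tau\ge0,\qquad(\eta,\tau)\ne(0,0),\qquad\|g\|^2=\eta a+\tau b. \tag{8}$$

The equation in (8) says that $(\eta,\tau)$ maximizes $\Phi$ along its own ray. By (6), the pair (5) always satisfies this equation, so only the sign condition is an added requirement. Safeguarded steps are admissible, since they have $\eta=0$ and $\tau=b/\|d\|^2>0$.

**Theorem 4.1.** *Let $\theta,\gamma\in(0,2)$ and $C_0=\theta(2-\theta)\big(1-\frac{\beta_u}{4c}\big)^2$. Every admissible step satisfies*

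$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma(2-\gamma)C_0\|e(u^k,\beta_l)\|^2,\quad\forall u^*\in\Omega^*. \tag{9}$$

**Proof.** By (7), (8) and the triangle inequality,

$$(u-u^*)^Tg\ \ge\ \eta a+\tau b\ =\ \|g\|^2\ >\ 0,$$

$$\|g\|^2\ \ge\ \kappa\|e\|\big(\eta\|e\|+\tau\|d\|\big)\ \ge\ \kappa\|e\|\|g\|.$$

Thus $\|g\|\ge\kappa\|e\|$. Since the projection is nonexpansive,

$$\|u^{k+1}-u^*\|^2\le\|u-u^*-\gamma g\|^2\le\|u-u^*\|^2-\gamma(2-\gamma)\kappa^2\|e\|^2.$$

Now use $\kappa^2\ge C_0$ and (4). □

**Theorem 4.2.** *Let $F$ be co-coercive on $\Omega$ with modulus $c$, and let $\Omega^*\ne\emptyset$. Let $\theta,\gamma\in(0,2)$ and $\beta_k\in[\beta_l,\beta_u]\subset(0,4c)$. If all but finitely many steps of a sequence $\{u^k\}\subset\Omega$ are admissible, then it converges to a solution of $\mathrm{VI}(F,\Omega)$.*

**Proof.** By (9), the sequence is bounded and $e(u^k,\beta_l)\to0$. It has a cluster point $u^\infty\in\Omega$, and continuity gives $e(u^\infty,\beta_l)=0$, so $u^\infty\in\Omega^*$. By (9) again, $\|u^k-u^\infty\|$ is eventually nonincreasing. It tends to zero along a subsequence, and hence tends to zero. □

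**Corollary 4.1.** *Under the standing assumptions, the following hold.*

*(a) If $\theta\big(1-\frac{\beta_l}{4c}\big)\le1$, and in particular if $\theta\le1$, then Algorithm 3.1 converges to a solution from every $u^0\in\Omega$.*

*(b) If $\delta>0$, then Algorithm 3.1 converges to a solution if and only if all but finitely many steps are safeguarded. This happens whenever $u^0$ is within distance*

$$r=\delta^{1/4}\Big(\frac{1-\beta_u/(4c)}{\theta}\Big)^{1/2}$$

*of a solution.*

*(c) Modify S3 in either of two ways: apply the safeguard also when (5) gives $\tau<0$, or maximize $\Phi$ subject to $\eta,\tau\ge0$. The modified method converges to a solution from every $u^0\in\Omega$, for all $\theta,\gamma\in(0,2)$.*

**Proof.** (a) Here $t\le1$, so $u-te$ lies on the segment $[u,u-e]\subseteq\Omega$. Thus $d=te$ and $D=0$. Every step is safeguarded, and Theorem 4.2 applies.

(b) The "if" part is Theorem 4.2. Nonexpansiveness gives $\|d\|\le t\|e\|$, and (3) gives $\alpha\|e\|\le\|u-u^*\|$. Hence

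$$D\le\theta^2\alpha^2\|e\|^4\le\theta^2\|u-u^*\|^4/\alpha^2.$$

If $\|u^k-u^*\|\le r$, then $D\le\delta$, so step $k$ is safeguarded, and (9) gives $\|u^{k+1}-u^*\|\le r$. By induction all later steps are safeguarded. This proves the remaining claims.

(c) By Lemma 4.2, the first modification safeguards every step. For the second, the same lemma gives, for $\eta,\tau\ge0$,

$$\Phi(\eta,\tau)\le2\alpha\,e^Tg-\|g\|^2=\alpha^2\|e\|^2-\|g-\alpha e\|^2.$$

Since $\Phi(\alpha,0)=\alpha^2\|e\|^2$, every constrained maximizer has $g=\alpha e$. This is the admissible step with $(\eta,\tau)=(\alpha,0)$. In both cases Theorem 4.2 applies. □

## 5. Counterexamples

Both counterexamples rest on one planar computation. For $m,\rho>0$, let $T$ be the triangle with vertices

$$u^-=(-m,1),\qquad u^+=(m,1),\qquad q=(0,-\rho).$$

It contains the origin and is symmetric under reflection of the first coordinate.

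**Lemma 5.1.** *Let $\alpha\in(0,1)$, $t>1$ and $\gamma>0$. Suppose that $\varepsilon=1+\rho-m^2>0$, put $s=[\rho+(1-\alpha)(1+m^2)]/\varepsilon$, and assume*

$$\rho<(t-1)(2+\rho),\qquad(t-1)\varepsilon<\rho(1+\rho),\qquad s>1,\qquad\gamma(s+1)>2. \tag{10}$$

*Form the quantities of Section 3 with $\Omega=T$ and $u=e=u^-$. Then $D>0$. If $g$ is computed from the first case of (5) and $z=u-\gamma g$, then both coordinates of $z-u^+$ are positive, and $P_T(z)=u^+$.*

**Proof.** The edge $[q,u^+]$ has direction $w=u^+-q=(m,1+\rho)$ and outward normal $\nu=(1+\rho,-m)$. By (10), the point $y=u-te=(t-1)(m,-1)$ satisfies

$$(y-q)^T\nu=m\big[(t-1)(2+\rho)-\rho\big]>0,$$

$$(y-q)^Tw=\rho(1+\rho)-(t-1)\varepsilon\in(0,\|w\|^2).$$

So $\bar u$ lies on this edge and $p$ is a positive multiple of $\nu$. Since $e^Tw=\varepsilon\ne0=p^Tw$, the vectors $e$ and $d=te+p$ are linearly independent. Thus $D>0$.

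By (6), $g^Tp=b-ta=d^Tp$, which says that $(u-g-\bar u)^Tp=0$. Hence $u-g=q+\sigma w$ for some real $\sigma$. Taking the inner product with $e$ and using (6) gives

$$(1-\alpha)(1+m^2)=-\rho+\sigma\varepsilon,$$

so $\sigma=s$. It follows that

$$z-u^+=\big(m[\gamma(s+1)-2],\ \gamma(s-1)(1+\rho)\big),$$

and both coordinates are positive by (10). Every point of $T$ is coordinatewise at most $u^+$, so (2) gives $P_T(z)=u^+$. □

**Example 5.1.** Let $F(u)=u$, and let $\Omega$ be the triangle with vertices $(-1,1)$, $(1,1)$ and $(0,-\frac13)$. Then $F$ is strongly monotone and co-coercive with $c=1$, and the unique solution is $0$. Take $\theta=\gamma=1.8$, the values used in the experiments of [1]. Take $\beta_0=1$, any $0<\beta_l\le1\le\beta_u<4$, and $u^0=(-1,1)$.

Then $e=u^0$, $\alpha=\frac34$ and $t=\frac{27}{20}$. Lemma 5.1 applies with $m=1$, $\rho=\varepsilon=\frac13$ and $s=\frac52$. The exact values are

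$$\bar u=(0.118,-0.176),\qquad d=(-1.118,1.176),\qquad a=1.5,\qquad b=1.561,$$

$$D=0.003364,\qquad\eta=\frac{3176}{29},\qquad\tau=-\frac{2750}{29},\qquad g=(-3.5,-2).$$

For $\delta<0.003364$ we obtain

$$u^1=P_\Omega[(5.3,4.6)]=(1,1).$$

Since $\omega_0=1$, we have $\beta_1=1$, and symmetry gives $u^2=u^0$. The iterates alternate forever, with residual norm $\sqrt2$.

For larger $\delta$, multiply $\Omega$ and $u^0$ by $\lambda>0$. This multiplies $D$ by $\lambda^4$, so the cycle occurs once $\lambda$ is large enough. Hence Theorems 4.1 and 4.2 of [1] both fail, for every fixed threshold.

We now show that the restriction $\theta\le1$ cannot be relaxed.

**Theorem 5.1.** *Let $\theta,\gamma\in(0,2)$, $c>0$, $\delta\ge0$ and $0<\beta_l\le\beta_0=\beta_u<4c$. Suppose that $\theta\big(1-\frac{\beta_u}{4c}\big)>1$. Then there are a tetrahedron $\Omega\subset R^3$, a constant mapping $F$ and a point $u^0\in\Omega$ such that $\mathrm{VI}(F,\Omega)$ has a unique solution and Algorithm 3.1 alternates between two non-solutions.*

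**Proof.** Put $\alpha=1-\beta_u/(4c)$ and $t=\theta\alpha>1$. Fix $\rho\in(0,t-1)$ and let $m=\sqrt{1+\rho-\varepsilon}$. Since $s\ge\rho/\varepsilon$, we can fix $\varepsilon>0$ so small that (10) holds. For $h\ge0$ define

$$U^\pm=(u^\pm,h),\qquad\Omega_h=\operatorname{conv}\{0,\ (q,h),\ U^-,\ U^+\}.$$

Because $0\in T$, we have $\Omega_0=T\times\{0\}$.

Form $\bar u_h$ and $D_h$ as in Section 3, with $\Omega=\Omega_h$ and $u=e=U^-$. As $h\to0$, the points $\bar u_h$ stay bounded. Each cluster point lies in $\Omega_0$ and, by passing to the limit, satisfies the inequality (2) characterizing $\bar u_0$ at the four points generating $\Omega_0$. Hence $\bar u_h\to\bar u_0$ and $D_h\to D_0>0$. The point $z_h=U^--\gamma g_h$ given by the first case of (5) therefore tends to $(z,0)$, with $z$ as in Lemma 5.1.

The vector $z-u^+$ has positive coordinates. The vectors $-u^+$, $q-u^+$ and $u^--u^+$ are nonzero and have nonpositive coordinates. So we can fix $h>0$ small enough that $D_h>0$ and

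$$(z_h-U^+)^T(W-U^+)<0\quad\text{for }W\in\{0,\ (q,h),\ U^-\}.$$

By (2), $P_{\Omega_h}(z_h)=U^+$.

Now let $F\equiv(0,0,M)$ with $M>0$. This mapping is co-coercive with every modulus, and $0$ is the only solution on $\Omega_h$. For large $M$, every vertex $W$ of $\Omega_h$ satisfies $(U^\pm-\beta_uF)^TW\le0$. By (2), $P_{\Omega_h}[U^\pm-\beta_uF]=0$, so $e(U^\pm,\beta_u)=U^\pm$, as assumed above. Also $\omega_k=0$, so $\beta_k$ remains equal to $\beta_u$.

If $D_h>\delta$, the algorithm thus sends $U^-$ to $U^+$ and, by symmetry, $U^+$ to $U^-$. Finally, multiplying $\Omega_h$, $F$ and $u^0=U^-$ by $\lambda>0$ multiplies $D_h$ by $\lambda^4$ and leaves the first case of (5) unchanged. A large $\lambda$ therefore ensures $D_h>\delta$. □

For any $\theta>1$, the hypothesis of Theorem 5.1 holds once $\beta_u$ is small enough. Together with Corollary 4.1(a), this gives the exact range of $\theta$.

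**Corollary 5.1.** *Fix $\theta,\gamma\in(0,2)$ and $\delta\ge0$. Algorithm 3.1 converges to a solution for every solvable co-coercive problem and every choice of the remaining data in S0 if and only if $\theta\le1$.*

## 6. Conclusion

The convergence theorem of [1] is valid for $\theta\le1$ and false in general for $1<\theta<2$. Requiring the step sizes to be nonnegative and optimally scaled restores convergence over the whole parameter range, with the short proof of Section 4. Under the sign constraint, however, the best combination of the two directions, as measured by $\Phi$, is simply $\alpha e$.

Our counterexamples use bounded polytopes. They do not contradict the experiments in [1], which concern $\Omega=R^n_+$. We have not determined whether the unmodified method can fail on that set.
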